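# Difference-in-Differences with General Treatment Patterns and Feedback: Exact Conditions for Identification and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences when the treatment may be non-binary, may switch on and off, and may respond to past outcomes. Yanagi (2023) identifies the average treatment effect for movers under strict overlap and parallel trends given the entire treatment path. We remove overlap and let parallel trends hold relative to any increasing sequence of information sets. Two explicit conditions are necessary and sufficient for identification. Under moment conditions, a single integral determines whether the efficiency bound is finite. In the leading designs, we attain the bound whenever it is finite, assuming smoothness only of the untreated trend.

## 1 Introduction

Difference-in-differences (DiD) is often applied to treatments that vary in intensity and are taken up and dropped repeatedly. Such data contain too many treatment paths to analyze one at a time. Yanagi (2023) therefore compresses the path into an *effective treatment* and targets the average treatment effect for movers (ATEM), the units that leave the comparison state between two periods. His Theorems 3.2 and 3.3 express the ATEM through outcome regression (OR), inverse probability weighting (IPW), and doubly robust (DR) estimands.

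Two of the assumptions behind these theorems are demanding when the treatment switches. First, untreated trends must be unrelated to the whole path, including future treatment. In the union application of Vella and Verbeek (1998), this fails if a wage shock prompts a worker to join a union later. Second, every covariate value must have a share of stayers bounded away from zero.

We replace the first assumption by parallel trends relative to a general filtration, and we drop the second. Our first result is a necessary and sufficient condition for identification. It has three consequences.

- Under Yanagi's parallel trends assumption, the ATEM is identified exactly when two periods are connected in a certain graph. There need not be any stayers.
- If treatment may respond to past outcome changes, his *once* and *event* parameters remain identified, although his estimands can be biased. His *number* parameter is in general not identified.
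- If treatment is merely predetermined, no ATEM is identified unless some units are certain to return to the comparison state. A final period in which all units are in that state restores identification for every effective treatment, given minimal overlap.

We then derive the efficiency bound and show that regular root-$N$ estimation requires one explicit integral to be finite. In each of the three settings above, this condition is also sufficient when the untreated trend is smooth. Our estimator attains the bound with no further overlap condition and no smoothness or rate condition on propensity scores or conditional variances. Even under Yanagi's own assumptions, the efficiency gain can be arbitrarily large.

&nbsp;

The closest work on efficiency is Chen, Sant'Anna and Xie (2025), who improve on the DR estimators of Sant'Anna and Zhao (2020) and Callaway and Sant'Anna (2021). Their model with parallel trends in all periods is our special case with no feedback, a path determined by the adoption date, and overlap for every cohort. Marcus and Sant'Anna (2021) and Deng and Kang (2026) chain one-period comparisons under staggered adoption.

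The closest work on identification is Bonhomme (2026, Section 7.2), which follows the negative result of Chamberlain (2022). For a time-invariant random coefficient under feedback, he characterizes the identified weighted averages through a linear system in instrument functions, and shows that other averages are unrestricted. We obtain the same dichotomy with unrestricted dynamic effects, unknown covariate-specific trends and a general filtration, and we solve the identification problem in closed form. Ghanem, Sant'Anna and Wüthrich (2022) study which selection rules are compatible with parallel trends. Shahn et al. (2022) and Dukes et al. (2026) identify other effects under sequential positivity and a different sequential parallel trends assumption, which also restricts counterfactuals of previously treated units.

Several of our tools are established. Connectivity and the graph Laplacian are familiar from fixed-effect regressions (Jochmans and Weidner, 2019). Efficiency under sequential moment restrictions is due to Chamberlain (1992) and Ai and Chen (2012), and infinite bounds under weak overlap appear in Khan and Tamer (2010). Hirshberg and Wager (2021) obtain efficiency for regression functionals with weights that are only square integrable. Our estimator combines that idea with undersmoothing on a separate fold (Newey and Robins, 2018) and the link between ridge regression and balancing (Bruns-Smith et al., 2023).

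Section 2 gives the setup. Sections 3 and 4 treat identification and estimation. Section 5 characterizes the testable content of the model. Proofs and lemmas are in the appendices.

## 2 Setup and Effective Treatment

For a generic unit we observe $O=(X,\boldsymbol D_T,Y)$, with law $P$. Here $X$ is a covariate vector, $Y=(Y_1,\dots,Y_T)^\top$ collects the outcomes, and $\boldsymbol D_r=(D_1,\dots,D_r)$ is the treatment history. Each $D_r$ is a Euclidean vector with arbitrary distribution, and $T$ is fixed.

The researcher chooses effective treatments $E_r=E_r(\boldsymbol D_T)$. We write $C_r=1\{E_r=0\}$ and call $r$ a *comparison period* of the unit if $C_r=1$. The untreated potential outcome, denoted $Y_r^*(0)$ by Yanagi, is $Y_r^0$.

Let $G$ be the first period with $D_r\ne0$, with $G=\infty$ if there is none. Yanagi's once, event and number specifications are, respectively,
$$E_r=1\{G\le r\},\qquad E_r=G\,1\{G\le r\},\qquad E_r=\sum_{u\le r}1\{D_u\neq0\}.$$
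In all three, $C_r=1\{G>r\}$. If effects wear off, $E_r$ may instead depend only on the most recent treatments, and units can then re-enter the comparison state.

The researcher also chooses $\sigma$-fields $\mathcal F_1\subset\dots\subset\mathcal F_T\subset\sigma(O)$ such that $X$ and $E_r$ are $\mathcal F_r$-measurable. The variables in $\mathcal F_r$ are those assumed not to predict $Y^0_{r+1}-Y^0_r$ given $X$.

**Example 1 (No feedback).** The choice $\mathcal F_r=\sigma(X,\boldsymbol D_T)$ gives Yanagi's model.

**Example 2 (Sequential parallel trends).** The choice $\mathcal F_r=\sigma(X,\boldsymbol D_{\min(r+1,T)})$ lets later treatments respond to the outcome change between $r$ and $r+1$.

**Example 3 (Predetermined treatment).** The choice $\mathcal F_r=\sigma(X,\boldsymbol D_r)$ is weaker still. It covers $Y_r^0=\alpha+\mu_r(X)+v_r$ with $\mathbb E[v_r\mid X,\boldsymbol D_r]=0$, so units may enter treatment after a transitory dip.

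Lagged outcomes may also be included in $\mathcal F_r$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, and $Q^+$ for the Moore–Penrose inverse. The unit vectors of $\mathbb R^T$ are $\mathbf e_1,\dots,\mathbf e_T$, their sum is $\mathbf 1$, and $\mathbf e_\infty=0$. A ratio with zero denominator is set to zero.

## 3 Identification Analysis

We maintain the following two conditions throughout.

**Assumption 3.1 (Effective treatment).** $Y$ and $Y^0$ are integrable, and $Y_r=Y_r^0$ whenever $C_r=1$.

**Assumption 3.2 (Parallel trends).** There is an integrable $\mathbb R^T$-valued *trend* $\mu(X)$ such that
$$\mathbb E[Y^0_{r+1}-Y^0_r\mid\mathcal F_r]=\mu_{r+1}(X)-\mu_r(X)\qquad\text{for all }r<T.$$

A *structure* is a joint law of $(O,Y^0)$ that satisfies these assumptions. Any structure extends to a full system of potential outcomes: let $Y_r(\boldsymbol d)$ equal $Y_r^0$ if $E_r(\boldsymbol d)=0$, and $Y_r$ otherwise. The *identified set* of a parameter is the set of its values over the structures in which $O$ has law $P$. The parameter is *identified* if this set is a point.

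### 3.1 Target parameter

Let $w_r$ be known, bounded and $\mathcal F_r$-measurable, with $w_rC_r=0$. Put $M=\sum_rw_r$ and suppose $\mathbb E[M]>0$. Our target is
$$\theta=\frac{1}{\mathbb E[M]}\,\mathbb E\Big[\sum_{r=1}^Tw_r(Y_r-Y_r^0)\Big].$$
For $s<t$ and $e\neq0$, take $w_t=1\{E_t=e,E_s=0\}$ and set the other weights to zero. Then $M$ indicates the movers and $\theta=\mathrm{ATEM}(t,s,e)$. The causal interpretation in Yanagi's Theorem 3.1 uses neither parallel trends nor overlap, so it continues to apply.

### 3.2 Identification of ATEM

For $r=1,\dots,T$, define
$$\tau_r=\min\{u>r:C_u=1\},\qquad J_r=\mathbf e_r-\mathbf e_{\tau_r},$$
$$L_r=C_r1\{\tau_r=\infty\},\qquad U_r=C_r1\{\mathbb E[L_r\mid\mathcal F_r]=0\},$$
where $\min\emptyset=\infty$. Thus $L_r$ marks the unit's last comparison period. The indicator $U_r$ marks a comparison period at which a later one is already certain.

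The target enters through the following quantities:
$$\bar w=\sum_rw_r1\{\tau_r=\infty\},\qquad \lambda_r=\frac{\mathbb E[\bar wL_r\mid\mathcal F_r]}{\mathbb E[L_r\mid\mathcal F_r]},$$
$$B=\sum_r(w_r-\lambda_r)J_r,\qquad b(X)=\mathbb E[B\mid X].$$
The available comparisons are summarized by
$$q_r=U_r\mathbb E[J_r\mid\mathcal F_r],\qquad Q(X)=\sum_r\mathbb E[q_rq_r^\top\mid X],$$
and the OR function is
$$m(X)=Q(X)^+\sum_r\mathbb E[q_rJ_r^\top Y\mid X].$$
All of these are determined by $P$, and $B$ and $q_r$ are bounded.

**Theorem 3.1.** *The parameter $\theta$ is identified if and only if both of the following hold almost surely:*

- **(I1)** $B^\top\mathbf 1=0$;
- **(I2)** $b(X)\in\operatorname{range}Q(X)$.

*In that case,*
$$\theta=\mathbb E[B^\top(Y-m(X))]/\mathbb E[M].$$
*Otherwise, the identified set is $\mathbb R$.*

To interpret (I1), note that $B^\top\mathbf 1=\bar w-\sum_r\lambda_rL_r$. Among units that leave the comparison state for good after period $r$, the total weight they later receive must already be determined by $\mathcal F_r$. Units with no comparison period must have total weight zero. Condition (I2) says that the trend contrast needed for the target is spanned by the contrasts that the data reveal.

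We turn to the IPW and DR forms. Let $\mathcal W$ be the Hilbert space of square-integrable $a=(a_1,\dots,a_T)$ such that $a_r$ is $\mathcal F_r$-measurable and $a_r=a_rU_r$. Define
$$B^a=B-\sum_ra_rJ_r,\qquad \mathsf R=\mathbb E[b(X)^\top Q(X)^+b(X)].$$
We call $a\in\mathcal W$ *balancing* if $\mathbb E[B^a\mid X]=0$.

**Theorem 3.2.** *Suppose that $\theta$ is identified.*

*(i) For $a\in\mathcal W$ and $f(X)$ such that $(1+|a|)(|Y|+|\mu|+|f|)$ is integrable,*
$$\frac{\mathbb E[(B^a)^\top(Y-f(X))]}{\mathbb E[M]}-\theta=\frac{\mathbb E\big[\mathbb E[B^a\mid X]^\top(m(X)-f(X))\big]}{\mathbb E[M]}.\tag{3.1}$$
*In particular, the estimand equals $\theta$ if either $f=m$ or $a$ is balancing.*

*(ii) Balancing weights exist if and only if $\mathsf R<\infty$. One choice is $a_r=q_r^\top Q(X)^+b(X)$.*

Setting $a=0$ and $f=m$ gives the OR estimand. Balancing weights with $f=0$ give the IPW estimand. We now apply the two theorems to $\theta=\mathrm{ATEM}(t,s,e)$, writing $p(X)=\mathbb E[M\mid X]$.

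**Example 1 (Continued).** Here $\lambda_r=\bar wL_r$, and every mover has a comparison period, so (I1) holds. Also $q_r=U_rJ_r$ with $U_r=C_r1\{\tau_r<\infty\}$. Hence $Q(x)$ is the Laplacian of the graph on $\{1,\dots,T\}$ in which the edge between $r<u$ has weight
$$\mathbb P(C_r=1,\tau_r=u\mid X=x).$$

For a mover, $B=\mathbf e_t-\mathbf e_v$, where $v$ is $\tau_t$ if this is finite and the last comparison period otherwise. Telescoping from $s$ to $v$ gives $B-M(\mathbf e_t-\mathbf e_s)=\sum_ra_rq_r$ for a bounded $a\in\mathcal W$. Each $q_r$ lies in the range of $Q(X)$. Therefore, *the ATEM is identified if and only if $s$ and $t$ are connected in this graph for almost every $x$ with $p(x)>0$.* In that case, by (A.2) below,
$$\mathsf R<\infty\iff\mathbb E[p(X)^2\operatorname{Res}_X(s,t)]<\infty,\tag{3.2}$$
where $\operatorname{Res}_x(s,t)=(\mathbf e_t-\mathbf e_s)^\top Q(x)^+(\mathbf e_t-\mathbf e_s)$ is the effective resistance.

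Let $S=C_sC_t$ indicate the stayers. Telescoping and the Cauchy–Schwarz inequality give $\operatorname{Res}_X(s,t)\le(t-s)/\mathbb E[S\mid X]$ whenever the denominator is positive. Yanagi's overlap assumption therefore makes the resistance bounded. His estimands correspond to
$$B^a=\big(M-S\,p(X)/\mathbb E[S\mid X]\big)(\mathbf e_t-\mathbf e_s).$$
Stayers are not needed, however. If $E_r=D_r$, there are no covariates, and the only paths are $(0,0,1)$ and $(1,0,0)$, then $\mathrm{ATEM}(3,1,1)$ is identified although $S=0$.

**Example 2 (Continued).** Suppose that $C_r=1\{G>r\}$. For $r<T$ we have $L_r=1\{G=r+1\}$ and $q_r=C_{r+1}(\mathbf e_r-\mathbf e_{r+1})$, while $\bar w=M$. Thus (I1) holds exactly when $M$ is a function of $(X,G,D_G)$ on $\{G\le T\}$. Then $B=M(\mathbf e_t-\mathbf e_{G-1})$, and (I2) says that $\mathbb P(G>t\mid X)>0$ whenever $p(X)>0$.

The once and event specifications satisfy (I1), but the comparison of movers with stayers may fail. Let $T=3$, let there be no treatment effect, and let $Y$ be a symmetric random walk with steps $\pm1$. Set $D_1=D_2=0$ and $D_3=1\{Y_2<Y_1\}$. For the once specification with $(t,s)=(3,1)$, Yanagi's three estimands equal $-2$, whereas $\theta=0$.

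The number specification generally violates (I1). Suppose that treatment is binary and that all paths with $D_1=0$ have positive probability given $X$. For $t\ge3$ and $1\le e\le t-1$, mover status is then random given $X$ and $G=2$. The identified set of $\mathrm{ATEM}(t,1,e)$ is $\mathbb R$, however good the overlap.

One remedy is to measure the effect at the date $\nu$ of the $e$-th treatment, with $\nu=T$ if there are fewer than $e$ treatments. The weights $w_r=C_1(1-C_r)1\{\nu=r\}$ give $\bar w=1\{2\le G\le T\}$, which satisfies (I1).

**Example 3 (Continued).** Suppose first that no return is ever certain, so that $U_r=0$ for all $r$ and $Q=0$. We have $\lambda_r\ge0$, with $\lambda_r=0$ for $r\ge t$. At the first $r$ for which $w_r-\lambda_r$ is not almost surely zero, the $r$-th coordinate of $B$ is either $-\lambda_r$ or $M$. It has nonzero mean, so (I2) fails and no ATEM is identified. This is the counterpart of Chamberlain's (2022) negative result.

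Suppose instead that $C_T=1$ almost surely, as when a program has ended and its effects have expired. Then $\bar w=0$, so (I1) holds and $B=M(\mathbf e_t-\mathbf e_{\tau_t})$. The base period now comes *after* treatment.

Here $U_r=C_r$ for $r<T$. If $Q(X)h(X)=0$ for a bounded $h$, then $h_r=\mathbb E[h_{\tau_r}\mid\mathcal F_r]$ on $\{C_r=1\}$, and backward induction gives $C_r(h_r-h_T)=0$. So $B^\top h=0$ where $\mathbb P(C_t=1\mid X)>0$. Where that probability is zero, $Q\mathbf e_t=0$ and $b^\top\mathbf e_t=p$. Hence, for any effective treatment, *the ATEM is identified if and only if $\mathbb P(C_t=1\mid X)>0$ whenever $p(X)>0$.*

## 4 Estimation and Statistical Inference

Write $\xi=Y-\mu(X)$ and
$$\rho_r=U_rJ_r^\top\xi,\qquad \rho(a)=\sum_ra_r\rho_r,\qquad \psi_a=(B^a)^\top\xi-\theta M=\psi_0-\rho(a).$$

**Assumption 4.1 (Sampling and moments).** We observe $N$ independent copies of $O$, and $Y$ and $\mu(X)$ are square integrable. For some constants $c_0,c_1>0$,
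$$\mathbb E[\rho_r^2\mid\mathcal F_r]\le c_1\ \text{ for all }r,\qquad \mathbb E|\rho(a)|\ge c_0\sum_r\mathbb E|a_r|\ \text{ for all }a\in\mathcal W.$$

The last condition excludes degenerate outcome noise and places no restriction on overlap. For instance, if $\mathcal F_T\subset\sigma(X,\boldsymbol D_T)$, both inequalities hold when $\xi$ has bounded fourth moments and a uniformly positive definite covariance matrix given $(X,\boldsymbol D_T)$. This follows from Hölder's inequality and the fact that $(J_1,\dots,J_T)$ is a unit triangular matrix with bounded entries.

### 4.1 Efficiency bound

Let $\mathcal H$ be a linear space of bounded $\mathbb R^T$-valued functions of $X$ that is dense in $L^2(P_X)$. A *path* is a family $P_\epsilon$, for $\epsilon$ near zero, with $P_0=P$ and two properties:

- The density $dP_\epsilon/dP$ lies in $[1/3,3]$, and $(dP_\epsilon/dP-1)/\epsilon$ converges in $L^2(P)$ to a score $g$.
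- For some $h\in\mathcal H$, each $P_\epsilon$ arises from a structure with trend $\mu+\epsilon h$.

Let $\theta(\epsilon)$ be the target in that structure. An estimator $\hat\theta$ is *regular* if, on every path, $\sqrt N\{\hat\theta-\theta(u/\sqrt N)\}$ has a limit law under $P_{u/\sqrt N}$ that does not depend on $u\in\mathbb R$.

**Theorem 4.1.** *Suppose that $\theta$ is identified and that Assumption 4.1 holds.*

*(i) If $\mathsf R=\infty$, no regular estimator exists.*

*(ii) If $\mathsf R<\infty$, then $\|\psi_a\|$ has a unique minimizer $a^*$ among balancing weights. The limit law of any regular estimator has variance at least*
$$V=\mathbb E[\psi_{a^*}^2]/\mathbb E[M]^2.$$

**Remark 1 (Size of the gain).** In Example 1, take $T=3$, the event specification, $(t,s,e)=(2,1,2)$, no covariates and no treatment effect. Let the paths $(0,1,1)$, $(0,0,2)$, $(0,0,1)$ and $(0,0,0)$ be equally likely. Given the path, let $Y_1$ and the two increments be independent centered normal variables. All have unit variance, except that $Y_2-Y_1$ has variance $\eta$ on the first two paths.

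Inverse-variance weighting gives $V=4\eta+4\eta/(1+2\eta)\le8\eta$. If the path is replaced by the adoption date $G$, as in the estimators of Yanagi (2023) and Chen, Sant'Anna and Xie (2025), the same calculation gives
$$4\eta+\{(1+\eta)^{-1}+1/4\}^{-1}\ge4/5.$$
The ratio of the two bounds diverges as $\eta\to0$, although strict overlap holds.

### 4.2 Estimation procedure

**Assumption 4.2 (Design and trend).**

(i) There are known $\mathcal F_r$-measurable dates $\bar\tau_r$ such that, on $\{U_r=1\}$, we have $r<\bar\tau_r\le T$ and $C_{\bar\tau_r}=1$, and $\bar\tau_v\le\bar\tau_r$ for each comparison period $v\in(r,\bar\tau_r)$.

(ii) $B$ and $U_r$ are known functions of $O$, and $B\in\operatorname{range}Q(X)$ almost surely.

(iii) $\mathcal H$ is the product of $T$ copies of a separable reproducing kernel Hilbert space with a bounded measurable kernel. Moreover, $\mu\in\mathcal H$ and $\mathbb E|Y|^4<\infty$.

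In the designs worked out in Section 3.2, parts (i) and (ii) hold whenever the ATEM is identified. One takes $\bar\tau_r=\tau_r$ in Example 1, $\bar\tau_r=r+1$ in Example 2, and $\bar\tau_r=T$ in Example 3 with $C_T=1$. Part (iii) allows any Sobolev space of order above $\dim(X)/2$. It leaves $\mu$ unrestricted if $X$ has finite support.

Put $A_r=U_r(\mathbf e_r-\mathbf e_{\bar\tau_r})$. For bounded $f$, define $a(f)\in\mathcal W$ by
$$a_v(f)=U_v\sum_{r\le v}1\{v<\bar\tau_r\}A_r^\top f(X).$$
Fix sequences $(a^j)$ and $(f^j)$, bounded by one, whose spans are dense in $\mathcal W$ and $L^2(P_X;\mathbb R^T)$, respectively. When each $\mathcal F_r$ is generated by a Euclidean vector, sequences built from indicators of rational boxes work for every $P$. With $k=\lceil\log N\rceil$, let
$$\mathcal W_N=\Big\{\sum_{j\le k}\big(c_ja^j+c_j'a(f^j)\big):|c_j|,|c_j'|\le k\Big\}.$$

**Procedure 4.1.** Split the sample into three folds of size $n=N/3$, discarding at most two units. Let $\mathbb E_1,\mathbb E_2,\mathbb E_3$ be the fold averages and $\mathbb E_N$ the overall average.

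1. On the first fold, compute the pilot estimates
$$\tilde\mu=\arg\min_{f\in\mathcal H}\ \mathbb E_1\sum_r\{A_r^\top(Y-f(X))\}^2+N^{-1/4}\|f\|_{\mathcal H}^2,\qquad \tilde\theta=\frac{\mathbb E_1[B^\top(Y-\tilde\mu(X))]}{\mathbb E_1[M]}.$$

2. Put $\tilde\psi_a=(B^a)^\top(Y-\tilde\mu(X))-\tilde\theta M$. Let $\hat a$ minimize over $\mathcal W_N$ the quadratic criterion
$$\hat F(a)=\mathbb E_1[\tilde\psi_a^2]+k\sum_{j\le k}\big(\mathbb E_1[(B^a)^\top f^j(X)]\big)^2.$$

3. For each unit $i$ in the second fold, draw an independent uniform period $r_i\in\{1,\dots,T\}$. On that fold, compute
$$\hat\mu=\arg\min_{f\in\mathcal H}\ \sum_i\{A_{i,r_i}^\top(Y_i-f(X_i))\}^2+\|f\|_{\mathcal H}^2.$$

4. On the third fold, compute
$$\mathbb E_3[(B^{\hat a})^\top(Y-\hat\mu(X))]/\mathbb E_N[M]\qquad\text{and}\qquad\mathbb E_3[\tilde\psi_{\hat a}^2]/\mathbb E_N[M]^2.$$
Average these over the three cyclic rotations of the folds to obtain $\hat\theta$ and $\hat V$.

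Step 3 uses only one comparison per unit. Under feedback, a unit's later comparisons depend on its earlier errors, so pooling them would make the regression design endogenous. The next theorem shows that this subsampling has no first-order cost.

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold. Then $\theta$ is identified, and a regular estimator exists if and only if $\mathsf R<\infty$. In that case, $\hat\theta$ is regular,*
$$\sqrt N(\hat\theta-\theta)=\frac{1}{\sqrt N}\sum_{i=1}^N\frac{\psi_{a^*}(O_i)}{\mathbb E[M]}+o_{\mathbb P}(1)\ \overset{d}{\to}\ \mathrm{Normal}(0,V),$$
*and $\hat V\to V$ in probability.*

Wald intervals are therefore valid when $V>0$, and the expansion gives joint normality for finitely many targets. Under Yanagi's parallel trends assumption, (3.2) is thus the exact replacement for strict overlap.

**Remark 2 (Scope).** Theorems 3.1, 3.2 and 4.1 cover every filtration. Theorem 4.2 does not cover designs in which a return is certain but no particular date is, or in which (I2) holds while $B$ leaves the range of $Q(X)$. It is an asymptotic result at a fixed $P$, and it does not assert coverage uniformly over all laws with $\mathsf R<\infty$.

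## 5 Testable Implication for Parallel Trends

The next theorem lists every restriction that the model places on the data.

**Theorem 5.1.** *Let $Y$ and $\mu(X)$ be integrable under $P$. There is a structure with observed law $P$ and trend $\mu$ if and only if*
$$\mathbb E[U_rJ_r^\top(Y-\mu(X))\mid\mathcal F_r]=0\qquad\text{for all }r.\tag{5.1}$$

In Example 1, Yanagi's pre-trends test examines particular averages of (5.1). Under feedback, the contrasts in that test need not vanish. In the random walk design of Example 2, movers and stayers have different pre-trends although Assumption 3.2 holds.

## Appendix A: Proofs

The letter $K$ denotes a finite constant that may change from line to line. For a function $h(X)$, we write $q^\top h$ for $(q_r^\top h(X))_{r\le T}$. The proof of Theorem 5.1 uses only Lemma B.1, so we apply that theorem freely.

### A.1 Proof of Theorem 3.1

Fix a structure, and put $Z=Y^0-\mu(X)$ and $\eta=B^\top\mathbf 1$. The vector $Y-Y^0$ vanishes in comparison periods, and $\lambda_r=0$ unless $C_r=1$. Hence $B^\top(Y-Y^0)=\sum_rw_r(Y_r-Y_r^0)$.

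Each $w_r-\lambda_r$ is bounded and $\mathcal F_r$-measurable, and $J_r^\top\mathbf 1=1\{\tau_r=\infty\}$. Lemma B.1 therefore gives $\mathbb E[B^\top Z]=\mathbb E[\eta Z_T]$. It follows that
$$\theta\,\mathbb E[M]=\mathbb E[B^\top(Y-\mu(X))]-\mathbb E[\eta Z_T].\tag{A.1}$$

**Sufficiency.** Multiplying (5.1) by $q_r$, conditioning on $X$ and summing over $r$ gives $m=Q^+Q\mu$. Under (I2), this implies $b^\top\mu=b^\top m$. Under (I1), the last term in (A.1) vanishes. Thus $\theta\,\mathbb E[M]=\mathbb E[B^\top(Y-m)]$ in every structure.

**Necessity of (I1).** Recall that $\eta=\bar w-\sum_r\lambda_rL_r$. At most one $L_r$ is nonzero, so the definition of $\lambda_r$ gives $\mathbb E[\eta L_r\mid\mathcal F_r]=0$. Consequently, $\mathbb E[\eta\bar w]=\mathbb E[\eta^2]$.

Let $\chi_r=\prod_{u\ge r}(1-C_u)$. For $c\in\mathbb R$, replace $Y_r^0$ by $Y_r^0+c\eta\chi_r$. Assumption 3.1 is preserved because $\chi_rC_r=0$. Assumption 3.2 is preserved because $\chi_{r+1}-\chi_r=L_r$. Since $\sum_rw_r\chi_r=\bar w$, the target changes by $-c\,\mathbb E[\eta^2]/\mathbb E[M]$. If (I1) fails, this takes every real value.

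**Necessity of (I2).** We may assume (I1). The function $h=(I-QQ^+)b$ is bounded. It satisfies $q^\top h=0$, because $\mathbb E[|q^\top h|^2\mid X]=h^\top Qh=0$. By Theorem 5.1, for every $c\in\mathbb R$ there is a structure with observed law $P$ and trend $\mu+ch$. By (A.1), its target is $\theta-c\,\mathbb E|h|^2/\mathbb E[M]$. If (I2) fails, this takes every real value. ∎

### A.2 Proof of Theorem 3.2

**Result (i).** Since $Q(m-\mu)=0$, equation (5.1) holds with $m$ in place of $\mu$. Hence $\mathbb E[a_rJ_r^\top(Y-m)]=0$, and Theorem 3.1 gives $\mathbb E[(B^a)^\top(Y-m)]=\theta\,\mathbb E[M]$. Adding $\mathbb E[(B^a)^\top(m-f)]$ to both sides proves (3.1).

**Result (ii).** For $a\in\mathcal W$, let $v_a=\sum_r\mathbb E[a_rq_r\mid X]$, so that $\mathbb E[B^a\mid X]=b-v_a$. The conditional Cauchy–Schwarz inequality gives $(v_a^\top h)^2\le\mathbb E[|a|^2\mid X]\,h^\top Qh$ for all $h\in\mathbb R^T$. Therefore
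$$v_a\in\operatorname{range}Q,\qquad v_a^\top Q^+v_a\le\mathbb E[|a|^2\mid X].\tag{A.2}$$
If $a$ is balancing, then $\mathsf R\le\|a\|^2<\infty$. Conversely, if $\mathsf R<\infty$, then $a=q^\top Q^+b$ has $\|a\|^2=\mathsf R$, and $v_a=QQ^+b=b$ by (I2). ∎

### A.3 Proof of Theorem 4.1

We use the convolution theorem (van der Vaart, 1998, Theorem 8.8) in the following form. Suppose that a one-parameter model is differentiable in quadratic mean at zero with score $g\ne0$, and that the target has derivative $\dot\theta$ there. Then the limit law of any regular estimator is the convolution of $\mathrm{Normal}(0,\dot\theta^2/\|g\|^2)$ with a probability law.

Our paths are differentiable in quadratic mean. This follows from the identity $\sqrt x-1=(x-1)/(\sqrt x+1)$ and dominated convergence.

**Step 1: Derivatives along a path.** Each $P_\epsilon$ has the same null sets as $P$. Hence the event $\{\mathbb E[L_r\mid\mathcal F_r]=0\}$, and with it $U_r$, does not depend on $\epsilon$. By (I1), $\bar wL_r=\lambda_rL_r$, so $\lambda_r$ and $B$ do not depend on $\epsilon$ either.

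Differentiating (5.1) and (A.1) at $\epsilon=0$ now gives
$$\mathbb E[g\rho_r\mid\mathcal F_r]=q_r^\top h\quad\text{for all }r,\tag{A.3}$$
$$\dot\theta\,\mathbb E[M]=\mathbb E[\psi_0g]-\mathbb E[b^\top h].\tag{A.4}$$
If $a$ is balancing, (A.3) implies $\mathbb E[\rho(a)g]=\mathbb E[b^\top h]$, so that
$$\dot\theta\,\mathbb E[M]=\mathbb E[\psi_ag].\tag{A.5}$$

**Step 2: Construction of paths.** Let $h\in\mathcal H$, and let $g\in L^2(P)$ have mean zero and satisfy (A.3). We construct a path with this $(g,h)$.

Put $\rho_r^\epsilon=\rho_r-\epsilon U_rJ_r^\top h$. Because $h$ is bounded, these variables satisfy the hypotheses of Lemma B.2, with constants that are uniform over small $\epsilon$. Let $\Lambda_\epsilon$ be the resulting operators.

Let $g_\epsilon$ be $\epsilon g$ clipped to $[-\delta,\delta]$, for a constant $\delta>0$ chosen below. Dominated convergence gives $\|g_\epsilon-\epsilon g\|=o(\epsilon)$. Define $y_r^\epsilon=\mathbb E[(1+g_\epsilon)\rho_r^\epsilon\mid\mathcal F_r]$. By (5.1), $|y^\epsilon|\le K(\delta+|\epsilon|)$. By (A.3),
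$$y_r^\epsilon=\mathbb E[(g_\epsilon-\epsilon g)\rho_r\mid\mathcal F_r]-\epsilon\,\mathbb E[g_\epsilon U_rJ_r^\top h\mid\mathcal F_r],$$
so $\|y^\epsilon\|=o(\epsilon)$.

Set $\pi_\epsilon=1+g_\epsilon-\Lambda_\epsilon y^\epsilon$. For a small fixed $\delta$ and all small $\epsilon$, this function lies in $[1/2,3/2]$. It also satisfies
$$\|\pi_\epsilon-1-\epsilon g\|=o(\epsilon),\qquad \mathbb E[\pi_\epsilon\rho_r^\epsilon\mid\mathcal F_r]=0.$$
By Theorem 5.1, the densities $\pi_\epsilon/\mathbb E[\pi_\epsilon]$ form the required path.

**Step 3: Result (i).** The bounded functions $h_l=Q^+b\,1\{|Q^+b|\le l\}$ satisfy
$$\mathbb E[b^\top h_l]=\|q^\top h_l\|^2\to\mathsf R=\infty.$$
Since $\mathcal H$ is dense and $b$ and $q_r$ are bounded, the ratio $\mathbb E[b^\top h]/\|q^\top h\|$ is unbounded over $h\in\mathcal H$ with $q^\top h\ne0$.

For such an $h$, let $g$ be $\Lambda_0(q^\top h)$ minus its mean. Then (A.3) holds and $0<\|g\|\le K\|q^\top h\|$. By Step 2 and (A.4), $|\dot\theta|/\|g\|$ is unbounded over paths. No probability law has normal convolution factors of arbitrarily large variance, so no regular estimator exists.

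**Step 4: Result (ii).** The balancing weights form a nonempty closed affine subset of $\mathcal W$. By Lemma B.2, $\|\rho(a)\|$ is a norm equivalent to $\|a\|$. Hence $a^*$ exists and is unique.

Define $y\in\mathcal W$ by $y_r=\mathbb E[\psi_{a^*}\rho_r\mid\mathcal F_r]$. The first-order condition says that $y$ is orthogonal to $\{a:v_a=0\}$. That subspace is the orthogonal complement of $\{q^\top h:h\text{ bounded}\}$. Consequently,
$$y\in\text{closure of }\{q^\top h:h\text{ bounded}\}.\tag{A.6}$$

Choose $h_l\in\mathcal H$ with $q^\top h_l\to y$, and let $g_l$ be $\psi_{a^*}+\Lambda_0(q^\top h_l-y)$ minus its mean. Then $(g_l,h_l)$ satisfies (A.3), and $g_l\to\psi_{a^*}$ in $L^2(P)$. If $V>0$, Step 2 and (A.5) give paths along which $\dot\theta^2/\|g_l\|^2\to V$. If $V=0$, there is nothing to prove. ∎

### A.4 Proof of Theorem 4.2

Since $Q\mathbf 1=0$, Assumption 4.2(ii) implies (I1) and (I2). Necessity of $\mathsf R<\infty$ is Theorem 4.1(i), so assume $\mathsf R<\infty$.

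By Lemma B.3(ii), for each $a\in\mathcal W$ we can write $B^a-B^{a^*}=\sum_rd_rA_r$ with a random vector $d$ satisfying $|d|\le K|a-a^*|$. Because $a^*$ is balancing, for all bounded $f$,
$$\mathbb E[(B^a)^\top f(X)]=\mathbb E\Big[\sum_rd_rA_r^\top f(X)\Big],\qquad\|d\|\le K\|a-a^*\|.\tag{A.7}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal H$. Define random elements $x_r$ and $z^a$ of $\mathcal H$ by
$$\langle x_r,f\rangle=A_r^\top f(X),\qquad \langle z^a,f\rangle=(B^a)^\top f(X).$$
Because the kernel is bounded, $\|x_r\|_{\mathcal H}\le K$, $\|z^0\|_{\mathcal H}\le K$, and $\|z^a-z^{a'}\|_{\mathcal H}\le K|a-a'|$.

Let $\Sigma=\sum_r\mathbb E[x_r\otimes x_r]$, and let $\mathcal H_1$ be the closure of its range. If $\Sigma f=0$, then $A_r^\top f(X)=0$ almost surely for all $r$. Lemma B.3(ii) then gives $U_rJ_r^\top f=0$, so $Qf=0$, and Assumption 4.2(ii) gives $B^\top f=0$. By separability, $z^a\in\mathcal H_1$ almost surely, simultaneously for all $a$.

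**Step 1: The pilot estimates.** Let $\kappa=N^{-1/4}$, let $\hat\Sigma$ be the first-fold analog of $\Sigma$, and put $\hat\zeta=\mathbb E_1\sum_r(A_r^\top\xi)x_r$. Then
$$\tilde\mu=(\hat\Sigma+\kappa)^{-1}(\hat\Sigma\mu+\hat\zeta).$$
Both $\hat\Sigma-\Sigma$ and $\hat\zeta$ are averages of centered, square-integrable Hilbert space elements, the latter by Lemma B.3(i). Their norms are therefore $O_{\mathbb P}(N^{-1/2})$. The identity
$$(\hat\Sigma+\kappa)^{-1}\hat\Sigma-(\Sigma+\kappa)^{-1}\Sigma=\kappa(\hat\Sigma+\kappa)^{-1}(\hat\Sigma-\Sigma)(\Sigma+\kappa)^{-1}$$
gives $\|\tilde\mu-(\Sigma+\kappa)^{-1}\Sigma\mu\|_{\mathcal H}=O_{\mathbb P}(N^{-1/4})$.

By the spectral theorem, $(\Sigma+\kappa)^{-1}\Sigma\mu$ converges to the projection $\mu^\circ$ of $\mu$ onto $\mathcal H_1$. Moreover, $\langle z^a,\mu^\circ\rangle=\langle z^a,\mu\rangle$. Hence $\tilde\theta\to\theta$ in probability, and
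$$|\tilde\psi_a-\psi_a|\le o_{\mathbb P}(1)(1+|a|),\tag{A.8}$$
where the $o_{\mathbb P}(1)$ factor depends only on the first fold.

**Step 2: Consistency of the weights.** We show that $\|\hat a-a^*\|=o_{\mathbb P}(1)$. Put
$$\beta_j(a)=\mathbb E[(B^a)^\top f^j],\qquad \beta(a)=(\beta_j(a))_{j\le k},\qquad F(a)=\|\psi_a\|^2+k|\beta(a)|^2.$$

On $\mathcal W_N$, the quantities $\mathbb E_1[\psi_a^2]$, $\mathbb E_1|a|^2$ and $\mathbb E_1[(B^a)^\top f^j]$ are polynomials of degree at most two in $2k$ variables bounded by $k$. Their coefficients are sample means of variables with uniformly bounded variances. Their errors are thus uniformly $O_{\mathbb P}(N^{-1/2})$ times a fixed power of $k$. Together with (A.8), this gives
$$\sup_{a\in\mathcal W_N}\frac{|\hat F(a)^{1/2}-F(a)^{1/2}|}{1+\|a\|}=o_{\mathbb P}(1).\tag{A.9}$$

Next we find $\bar a_N\in\mathcal W_N$ with $\bar a_N\to a^*$ and $F(\bar a_N)\to\|\psi_{a^*}\|^2$. By density, there are combinations $a_N$ of $a^1,\dots,a^k$, with coefficients bounded by $k$, such that $a_N\to a^*$. Let $\Omega$ be the $k\times k$ matrix with entries $\sum_r\mathbb E[(A_r^\top f^i)(A_r^\top f^j)]$. By (A.7), there is a sequence $\eta_N\to0$ such that
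$$|c^\top\beta(a_N)|\le\eta_N(c^\top\Omega c)^{1/2}\quad\text{for all }c\in\mathbb R^k.$$
Take $c=(\Omega+I/k)^{-1}\beta(a_N)$. Then $c^\top\Omega c+|c|^2/k=c^\top\beta(a_N)$, and the last display bounds this sum by $\eta_N^2$.

Set $\bar a_N=a_N+a(\sum_jc_jf^j)$. It belongs to $\mathcal W_N$ for large $N$, and $\|\bar a_N-a_N\|^2\le Kc^\top\Omega c\to0$. By Lemma B.3(i),
$$\beta(\bar a_N)=\beta(a_N)-\Omega c=c/k.$$
Hence $k|\beta(\bar a_N)|^2\le\eta_N^2$, as required.

Combining $\hat F(\hat a)\le\hat F(\bar a_N)$ with (A.9) gives
$$F(\hat a)^{1/2}\le\|\psi_{a^*}\|+o_{\mathbb P}(1)(1+\|\hat a\|).$$
Lemma B.2 gives $F(a)^{1/2}\ge\|a\|/K-\|\psi_0\|$, so $\|\hat a\|=O_{\mathbb P}(1)$. It follows that $\|\psi_{\hat a}\|^2\le\|\psi_{a^*}\|^2+o_{\mathbb P}(1)$ and that $\beta_j(\hat a)=o_{\mathbb P}(1)$ for each $j$.

With $y$ as in (A.6), and with expectations taken over a new observation,
$$\|\rho(\hat a-a^*)\|^2=\|\psi_{\hat a}\|^2-\|\psi_{a^*}\|^2+2\,\mathbb E[y^\top(\hat a-a^*)].$$
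Given $\delta>0$, (A.6) provides a finite combination $f$ of the $f^j$ with $\|y-q^\top f\|\le\delta$. For this $f$,
$$\mathbb E\sum_r(q_r^\top f)(\hat a_r-a_r^*)=-\mathbb E[(B^{\hat a})^\top f]=o_{\mathbb P}(1).$$
Hence $\|\rho(\hat a-a^*)\|^2\le o_{\mathbb P}(1)+2\delta\|\hat a-a^*\|$. Since $\delta$ is arbitrary, Lemma B.2 gives the claim.

**Step 3: The regression remainder.** Let $\ell=\mathbb E_3[z^{\hat a}]$. We show that $\langle\ell,\hat\mu-\mu\rangle=o_{\mathbb P}(n^{-1/2})$.

For unit $i$ in the second fold, write $x_{(i)}=x_{i,r_i}$ and $\varepsilon_i=A_{i,r_i}^\top\xi_i$. Each $x_r$ is $\mathcal F_r$-measurable. By Lemma B.3(i), conditionally on all the $x_{(i)}$, the $\varepsilon_i$ are therefore independent with mean zero and variance at most $K$. Define
$$\Gamma=I+\sum_ix_{(i)}\otimes x_{(i)},\qquad |z|_\Gamma^2=\langle z,\Gamma^{-1}z\rangle\le\|z\|_{\mathcal H}^2.$$
Then $\hat\mu-\mu=\Gamma^{-1}(\sum_i\varepsilon_ix_{(i)}-\mu)$. Conditionally on the $x_{(i)}$ and on the other two folds, the second moment of $\langle\ell,\hat\mu-\mu\rangle$ is at most
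$$\|\mu\|_{\mathcal H}^2\|\Gamma^{-1}\ell\|_{\mathcal H}^2+K\sum_i\langle\Gamma^{-1}\ell,x_{(i)}\rangle^2\le K|\ell|_\Gamma^2.$$
It thus suffices to prove that $|\ell|_\Gamma=o_{\mathbb P}(n^{-1/2})$.

We first establish that, for every square-integrable random vector $d=d(O)$,
$$\mathbb E\Big|\,\mathbb E\Big[\sum_rd_rx_r\Big]\Big|_\Gamma^2\le K\|d\|^2/n.\tag{A.10}$$
The inner expectation is the mean of $n^{-1}\sum_iTd_{i,r_i}x_{(i)}$. The expected squared $\mathcal H$-distance between this average and its mean is at most $K\|d\|^2/n$. The average itself is controlled by the inequality $|\sum_ic_ix_{(i)}|_\Gamma^2\le\sum_ic_i^2$, which follows from $\sum_i\langle x_{(i)},f\rangle^2\le\langle f,\Gamma f\rangle$. This proves (A.10).

Since $\mathbb E[z^{a^*}]=0$, we have
$$\ell=\mathbb E[z^{\hat a}]+(\mathbb E_3-\mathbb E)[z^{\hat a}-z^{a^*}]+\mathbb E_3[z^{a^*}],$$
where $\mathbb E$ holds $\hat a$ fixed. Given the first fold, the first two terms have expected squared $\Gamma$-norm at most $K\|\hat a-a^*\|^2/n$. For the first, use (A.7) and (A.10). For the second, use its variance in $\mathcal H$. By Step 2, both terms are $o_{\mathbb P}(n^{-1/2})$.

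The third term has expected squared $\Gamma$-norm $n^{-1}\mathbb E|z^{a^*}|_\Gamma^2$, where $z^{a^*}$ is independent of $\Gamma$. For a fixed $z=\Sigma f$, (A.10) with $d_r=\langle x_r,f\rangle$ gives $\mathbb E|z|_\Gamma^2\to0$. Because $|\cdot|_\Gamma\le\|\cdot\|_{\mathcal H}$, the same holds for every fixed $z\in\mathcal H_1$. Now $z^{a^*}\in\mathcal H_1$ almost surely, and $\mathbb E\|z^{a^*}\|_{\mathcal H}^2<\infty$. Dominated convergence gives $\mathbb E|z^{a^*}|_\Gamma^2\to0$, which completes the step.

**Step 4: Conclusion.** We have
$$\mathbb E_3[(B^{\hat a})^\top(Y-\hat\mu)-\theta M]=\mathbb E_3[\psi_{a^*}]-\mathbb E_3[\rho(\hat a-a^*)]-\langle\ell,\hat\mu-\mu\rangle.$$
Given the first fold, the middle term has mean zero by (5.1) and variance at most $K\|\hat a-a^*\|^2/n$. By Steps 2 and 3, the last two terms are $o_{\mathbb P}(n^{-1/2})$. Averaging over the rotations proves the expansion, and the central limit theorem gives normality.

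Under $P_{u/\sqrt N}$, Le Cam's third lemma shifts the normal limit by $u\,\mathbb E[\psi_{a^*}g]/\mathbb E[M]$. This equals $u\dot\theta$ by (A.5), so $\hat\theta$ is regular.

Finally, (A.8) and Step 2 give $\|\tilde\psi_{\hat a}-\psi_{a^*}\|=o_{\mathbb P}(1)$. The conditional Markov inequality and the law of large numbers then give $\hat V\to V$ in probability. ∎

### A.5 Proof of Theorem 5.1

**Necessity.** On $\{U_r=1\}$, both $r$ and $\tau_r<\infty$ are comparison periods almost surely. Thus $U_rJ_r^\top(Y-\mu)=U_rJ_r^\top(Y^0-\mu)$, and Lemma B.1 gives (5.1).

**Sufficiency.** Put $\xi=Y-\mu(X)$ and
$$\nu_r=C_r\,\mathbb E[J_r^\top\xi\mid\mathcal F_r]\big/\mathbb E[L_r\mid\mathcal F_r].$$
Then $\mathbb E|L_r\nu_r|\le\mathbb E|J_r^\top\xi|<\infty$.

Define $Z_u=\xi_v$, where $v$ is the first comparison period at or after $u$. If there is no such period, set $Z_u=\sum_rL_r\nu_r$. The vector $Z$ is integrable, and $Z_r=\xi_r$ whenever $C_r=1$. For $r<T$,
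$$Z_r-Z_{r+1}=C_rJ_r^\top\xi-L_r\nu_r.$$
Where $\mathbb E[L_r\mid\mathcal F_r]>0$, this has conditional mean zero given $\mathcal F_r$ by the definition of $\nu_r$. Elsewhere, $C_r=U_r$ and $L_r=0$, so the conditional mean is zero by (5.1). Hence $Y^0=Z+\mu(X)$ defines the required structure. ∎

## Appendix B: Lemmas

**Lemma B.1.** *In any structure, $Z=Y^0-\mu(X)$ satisfies*
$$\mathbb E[J_r^\top Z\mid\mathcal F_r]=\mathbb E[1\{\tau_r=\infty\}Z_T\mid\mathcal F_r].$$

*Proof.* This is an optional stopping argument, which does not require $Z$ to be adapted. Telescoping gives
$$J_r^\top Z-1\{\tau_r=\infty\}Z_T=-\sum_{u=r}^{T-1}1\{\tau_r>u\}(Z_{u+1}-Z_u).$$
The event $\{\tau_r>u\}$ belongs to $\mathcal F_u$. By Assumption 3.2, each summand has conditional mean zero given $\mathcal F_u$, and hence given $\mathcal F_r$. ∎

**Lemma B.2.** *Let $\rho_1,\dots,\rho_T$ be any random variables with $\rho_r=U_r\rho_r$ that satisfy the two inequalities in Assumption 4.1. There is a linear map $\Lambda:\mathcal W\to L^2(P)$ such that, for all $y\in\mathcal W$,*
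$$\mathbb E[(\Lambda y)\rho_r\mid\mathcal F_r]=y_r,\qquad\|\Lambda y\|\le K\|y\|,\qquad\|\Lambda y\|_\infty\le K\|y\|_\infty.$$
*Moreover, $\|a\|/K\le\|\rho(a)\|\le K\|a\|$ for all $a\in\mathcal W$. The constant $K$ depends only on $(c_0,c_1,T)$.*

*Proof.* For each $v$, the map $\rho(a)\mapsto\mathbb E[a_v]$ is a well-defined linear functional of norm at most $1/c_0$ on a subspace of $L^1(P)$. By the Hahn–Banach theorem, it is represented by a random variable $\gamma_v$ with $|\gamma_v|\le1/c_0$. Varying $a$ gives
$$\mathbb E[\gamma_v\rho_r\mid\mathcal F_r]=U_r1\{r=v\}.$$

Define, by backward recursion from $r=T$,
$$\alpha_r=y_r-\sum_{v>r}\mathbb E[\alpha_v\gamma_v\rho_r\mid\mathcal F_r],\qquad \Lambda y=\sum_v\alpha_v\gamma_v.$$
Each conditional expectation is bounded in absolute value by $c_0^{-1}(c_1\mathbb E[\alpha_v^2\mid\mathcal F_r])^{1/2}$. Both norm bounds on $\Lambda$ follow by induction.

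In $\mathbb E[(\Lambda y)\rho_r\mid\mathcal F_r]$, the terms with $v<r$ vanish because $\alpha_v$ is $\mathcal F_r$-measurable. The term with $v=r$ equals $\alpha_r$. By the recursion, the total is $y_r$.

Finally, $\|a\|^2=\mathbb E[(\Lambda a)\rho(a)]\le K\|a\|\,\|\rho(a)\|$. The upper bound on $\|\rho(a)\|$ follows from $\mathbb E[\rho_r^2\mid\mathcal F_r]\le c_1$. ∎

**Lemma B.3.** *Under Assumptions 4.1 and 4.2(i), the following hold almost surely.*

*(i) $\sum_va_v(f)J_v=\sum_rA_rA_r^\top f(X)$ for bounded $f$. Also, $\mathbb E[A_r^\top\xi\mid\mathcal F_r]=0$ and $\mathbb E[(A_r^\top\xi)^2\mid\mathcal F_r]\le K$.*

*(ii) $U_rJ_r$ is a linear combination of $A_1,\dots,A_T$ with random coefficients in $\{-1,0,1\}$.*

*Proof.* For $v\ge r$, the event $\{U_r=1,\bar\tau_r>v\}$ belongs to $\mathcal F_v$, and $L_v=0$ on it. Hence $U_v=C_v$ on this event. Telescoping over the comparison periods in $[r,\bar\tau_r)$ gives
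$$A_r=U_r\sum_{v\ge r}1\{v<\bar\tau_r\}U_vJ_v.$$
The first claim in (i) follows by exchanging the order of summation. The other two follow from (5.1) and Assumption 4.1, because $U_r$ and $\bar\tau_r$ are $\mathcal F_r$-measurable.

For (ii), let $U_r=1$, so that $\tau_r\le\bar\tau_r$. Start at $v=\tau_r$ and repeatedly replace $v$ by $\bar\tau_v$ while $v<\bar\tau_r$. By Assumption 4.2(i), this increasing sequence of comparison periods ends exactly at $\bar\tau_r$. Thus $\mathbf e_{\tau_r}-\mathbf e_{\bar\tau_r}$ is a sum of distinct $A_v$ with $v>r$. Subtracting this sum from $A_r$ gives $J_r$. ∎
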